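\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Dictionary-Restricted Descent by Halving the Slope:
A Short Proof and the Optimal Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

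\begin{abstract}
This paper gives a short proof of the main theorem of Berasategui, Bern\'a
and Falc\'o on greedy descent over a norming dictionary in a reflexive Banach
space. For a functional that is elliptic of order $s$ and has a $p$-H\"older
derivative on bounded sets, their theorem bounds the energy error by
$O(m^{-p/(s-1-p)})$ if $s>p+1$, and by a geometric sequence if $s=p+1$. We
compare the greedy step with the point at which the slope along a dictionary
direction has fallen by one half. This point automatically lies in the initial
sublevel set, so no upper Taylor estimate is needed and no step size has to be
optimized or truncated. The argument uses only one-variable calculus, treats
both regimes together, and gives the stronger bound $O(m^{-sp/(s-1-p)})$. An
example in the plane shows that this exponent is optimal.
\end{abstract}

\section{Introduction}

Many methods for convex minimization may move only in directions taken from a
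fixed set, such as the coordinate axes or the rank-one tensors. Given such a
dictionary $\cD$ and an energy $\cE$, the greedy method passes from $u_m$ to a
point of least energy in $u_m+\cD$. Berasategui, Bern\'a and Falc\'o
\cite[Theorem~3.8]{BBF} obtained convergence rates for this method when the
unit vectors of $\cD$ form a norming set. If $\cE$ is elliptic of order $s$
and $\cE'$ is $p$-H\"older on bounded sets, they show that
$\cE(u_m)-\min\cE$ is $O(m^{-p/(s-1-p)})$ for $s>p+1$ and decays exponentially
for $s=p+1$.

Our purpose is to prove this theorem more simply. The idea is to walk downhill
from $u_m$ along a dictionary direction until the slope has dropped from its
initial value $a$ to $a/2$. If the walk has length $t$, it lowers the energy
by at least $ta/2$, and the greedy step does no worse. Since the walk goes
downhill, it stays in a fixed bounded set, where H\"older continuity gives
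$a/2\le\cL t^p$. Eliminating $t$ bounds the slope by the gain of the greedy
step, and the rates follow in a few lines.

\subsection{Literature Review}

For rank-one tensors and strongly convex energies on Hilbert spaces, the
method was studied by Canc\`es, Ehrlacher and Leli\`evre \cite{CEL}, who
obtained an exponential rate in finite dimension. Falc\'o and Nouy \cite{FN}
treated tensor Banach spaces, and Bern\'a and Falc\'o \cite{BF} treated radial
dictionaries.

We know of no proof of the theorem as stated other than that of \cite{BBF},
but several analyses of related algorithms can be adapted to it. For $p=1$ and
$s=2$ there is Polyak's argument for linear convergence; see Karimi, Nutini
and Schmidt \cite{KNS} and, for matching pursuit, Locatello et al.\
\cite{LKTJ}. For general exponents the closest work is by Nguyen and Petrova
\cite[Theorem~4.5]{NP}, on orthogonal matching pursuit with a sparse
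minimizer, and by Combettes and Pokutta \cite[Theorem~3.3]{CP}, on blended
matching pursuit when the symmetric convex hull of the atoms contains a ball.
Both papers work in Hilbert spaces. Park \cite[Theorem~3.6]{Park} treats
abstract gradient methods in reflexive spaces. The exponent $sp/(s-1-p)$
already appears in all three of these theorems.

Like these works, we bound the gain of one step from below by a power of the
error. The tools we use for this are classical. Stopping at a fixed fraction
of the initial slope is the Curry--Altman step rule \cite{OR}. Deducing from
the change of slope that the step is long is the mechanism of the
Wolfe--Zoutendijk theorem; see \cite{Wolfe} and \cite[Theorem~3.2]{NW}. Here
the rule serves only to produce a comparison point, and the algorithm is
unchanged. Comparing a recursion with an integral is familiar from work on
\L ojasiewicz inequalities, for example \cite{AB}. Our contribution is the
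short proof that these tools give together, and the example showing that its
conclusion is sharp for this algorithm.

\subsection{Improvements over Previous Proofs}

We compare our proof with that of \cite{BBF} and with the shortest alternative
we know, which is to adapt \cite[Lemmas~4.2 and~4.3]{NP}.

\paragraph{(1) No upper Taylor estimate.}
Both proofs rest on the descent inequality
\[
\cE(u+z)\le\cE(u)+\ip{\cE'(u)}{z}+c\|z\|^{p+1}
\]
and choose a step size that balances its last two terms. We need neither this
inequality nor the balancing. The H\"older bound is applied once, to one pair
of points.

\paragraph{(2) No localization argument.}
Since smoothness is assumed only on bounded sets, a step given by a formula
may leave the region where the descent inequality holds. In
\cite[Proposition~3.1]{BBF} this is handled by a larger ball, a truncated
step, two cases and a uniform bound for $\cE'$. In \cite[Lemma~4.3]{NP} it is
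handled by a bound for $\cE'$ and a damping parameter. Our comparison point
has less energy than $u_m$, so the difficulty does not arise.

\paragraph{(3) One argument for both regimes.}
Both proofs use a lemma on recursive sequences for the algebraic rate and a
separate iteration for the exponential rate. Here the two rates are two
evaluations of one integral.

\paragraph{(4) The optimal exponent.}
The exponent of \cite{BBF} is multiplied by $s$, because we bound the energy
error by convexity, as in \cite{NP}, rather than by smoothness.
Section~\ref{sec:example}, which is not needed for the proof, shows that no
further improvement of the exponent is possible.

\section{Greedy Sequences for Convex Problems over Radial Dictionaries}

\paragraph{Setting}
Let $\X\ne\{0\}$ be a real reflexive Banach space with unit sphere $S_\X$. Fix
$0<p\le1$ and $s>1$. Throughout, $\cE:\X\to\RR$ is Fr\'echet differentiable
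and satisfies the two assumptions of \cite{BBF}:
\begin{itemize}
\item[(A)] Every bounded set $K\subset\X$ admits a constant $\cL_K>0$ with
\[
\|\cE'(u)-\cE'(v)\|_*\le\cL_K\|u-v\|^p\qquad(u,v\in K).
\]
\item[(B)] For some $\alpha>0$,
\[
\ip{\cE'(u)-\cE'(v)}{u-v}\ge\alpha\|u-v\|^s\qquad(u,v\in\X).
\]
\end{itemize}
Let $\cD\subset\X$ be a \emph{radial dictionary}, that is, a weakly closed set
with $t\cD\subset\cD$ for all $t\in\RR$. We suppose that
$\cK:=\cD\cap S_\X$ is nonempty. A \emph{greedy sequence} is a sequence with
$u_0=0$ and
\begin{equation}\label{eq:greedy}
u_{m+1}\in u_m+\cD,\qquad
\cE(u_{m+1})\le\cE(u_m+z)\quad\text{for all }z\in\cD .
\end{equation}
The only preliminary we need is the standard integrated form of (B).

\begin{lemma}\label{lem:B}
For all $u,v\in\X$,
\[
\cE(u)-\cE(v)\ge\ip{\cE'(v)}{u-v}+\frac{\alpha}{s}\|u-v\|^s .
\]
\end{lemma}

\begin{proof}
Put $h=u-v$. For $0<\tau\le1$, (B) gives
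$\ip{\cE'(v+\tau h)}{h}\ge\ip{\cE'(v)}{h}+\alpha\tau^{s-1}\|h\|^s$. The
left-hand side is the derivative of $\tau\mapsto\cE(v+\tau h)$ and is
continuous by (A). Integrate over $[0,1]$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:B} shows that $\cE$ is coercive (take $v=0$) and weakly
sequentially lower semicontinuous (take for $v$ the weak limit). By
reflexivity, $\cE$ therefore attains its minimum on every nonempty weakly
closed set. So a minimizer $u^*$ on $\X$ exists, and so do greedy sequences.
Reflexivity and weak closedness play no other role.
\end{remark}

Since $\cE'(u^*)=0$, Lemma~\ref{lem:B} for the pairs $(u,u^*)$ and $(u^*,u)$
gives
\begin{equation}\label{eq:error}
\frac{\alpha}{s}\|u-u^*\|^s\le\cE(u)-\cE(u^*)\le\|\cE'(u)\|_*\,\|u-u^*\| .
\end{equation}
In particular $u^*$ is unique, and $\Omega:=\{u\in\X:\cE(u)\le\cE(0)\}$ is
bounded. Fix a greedy sequence and write
\[
\cL:=\cL_\Omega,\qquad\lambda_m:=\cE(u_m)-\cE(u^*).
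\]
As $0\in\cD$, the sequence $(\lambda_m)$ is nonincreasing and every $u_m$ lies
in $\Omega$.

\section{Convergence Rates for Convex Problems over Norming Dictionaries}

We first bound the slopes at $u_m$ by the gain of the next step.

\begin{proposition}[Half-slope bound]\label{prop:half}
For every $m\ge0$ and every $w\in\cK$,
\[
|\ip{\cE'(u_m)}{w}|\le
2\,\cL^{\frac1{p+1}}(\lambda_m-\lambda_{m+1})^{\frac p{p+1}} .
\]
\end{proposition}

\begin{proof}
Since $\cK=-\cK$, we may assume that $a:=\ip{\cE'(u_m)}{w}>0$. The continuous
function $t\mapsto\ip{\cE'(u_m-tw)}{w}$ equals $a$ at $t=0$, and by (B) it is
at most $a-\alpha t^{s-1}$ for $t>0$. Hence it equals $a/2$ at some $t>0$. Put
$v=u_m-tw$. By Lemma~\ref{lem:B} and \eqref{eq:greedy},
\[
\frac{ta}{2}=\ip{\cE'(v)}{u_m-v}\le\cE(u_m)-\cE(v)\le\lambda_m-\lambda_{m+1}.
\]
In particular $\cE(v)<\cE(u_m)$, so $v\in\Omega$, and (A) gives
\[
\frac a2=\ip{\cE'(u_m)-\cE'(v)}{w}\le\cL t^p .
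\]
Therefore $(a/2)^{p+1}\le\cL\,(ta/2)^p\le\cL\,(\lambda_m-\lambda_{m+1})^p$.
\end{proof}

\begin{definition}[Norming set]
The set $\cK$ is \emph{norming} for $\X^*$, with constant $C_\cK$, if
$\|\phi\|_*\le C_\cK\sup_{w\in\cK}|\ip{\phi}{w}|$ for every $\phi\in\X^*$.
\end{definition}

\begin{theorem}\label{th:main}
Assume {\rm(A)} and {\rm(B)}, and let $\cD$ be a radial dictionary such that
$\cK=\cD\cap S_\X$ is norming for $\X^*$. Set
\[
\delta:=\frac{s-1-p}{sp},\qquad
\mu:=\cL^{-1/p}\left(\frac{(\alpha/s)^{1/s}}{2C_\cK}\right)^{1+1/p}.
\]
Then every greedy sequence has the following properties.
\begin{enumerate}
\item[(i)] If $s>p+1$, then
$\cE(u_m)-\cE(u^*)\le(\delta\mu m)^{-\frac{sp}{s-1-p}}$ for all $m\ge1$.
\item[(ii)] If $s=p+1$, then
$\cE(u_m)-\cE(u^*)\le\bigl(\cE(0)-\cE(u^*)\bigr)e^{-\mu m}$ for all $m\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\lambda_m>0$. Let $0\le k<m$, so that $\lambda_k>0$. The
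two inequalities in \eqref{eq:error}, the norming property and
Proposition~\ref{prop:half} give
\[
\lambda_k\le\|\cE'(u_k)\|_*\,\|u_k-u^*\|
\le2C_\cK\,\cL^{\frac1{p+1}}(\lambda_k-\lambda_{k+1})^{\frac p{p+1}}
\Bigl(\frac{s\lambda_k}{\alpha}\Bigr)^{\frac1s}.
\]
Since $(1-\frac1s)(1+\frac1p)=1+\delta$, this says that
$\mu\lambda_k^{1+\delta}\le\lambda_k-\lambda_{k+1}$. As $x^{-1-\delta}$ is
decreasing,
\[
\mu m\le\sum_{k=0}^{m-1}\frac{\lambda_k-\lambda_{k+1}}{\lambda_k^{1+\delta}}
\le\int_{\lambda_m}^{\lambda_0}\frac{dx}{x^{1+\delta}} .
\]
The integral is at most $\lambda_m^{-\delta}/\delta$ if $\delta>0$, which
gives (i). It equals $\log(\lambda_0/\lambda_m)$ if $\delta=0$, which gives
(ii).
\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains all of \cite[Theorem~3.8]{BBF}. Part (i)
implies the rate $O(m^{-p/(s-1-p)})$ because $s>1$. Part (ii) is the
exponential bound, and it implies $O(m^{-k})$ for every $k$. It also covers
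\cite[Theorem~3.5]{BBF}, where (B) is a standing assumption and (A) holds on
all of $\X$ with one constant $L$. In that case $\alpha r^s\le Lr^{p+1}$ for
all $r>0$, so $s=p+1$ and (ii) applies. Finally, \eqref{eq:error} shows that
$\|u_m-u^*\|$ is $O(m^{-p/(s-1-p)})$ in case (i) and $O(e^{-\mu m/s})$ in
case (ii).
\end{remark}

\section{Example: Optimality of the Rates}\label{sec:example}

\subsection{The admissible exponents}

Cut the segment $[0,h]$ into $n$ equal parts, apply (B) to each part and add.
This gives $\ip{\cE'(h)-\cE'(0)}{h}\ge\alpha n^{2-s}\|h\|^s$ for every $n$, so
(B) forces $s\ge2$. Thus the case $s=p+1$ occurs only for $(p,s)=(1,2)$. (In
particular, the verification of (B) in \cite[Section~4.1]{BBF} requires
$p=1$.) The next example therefore covers every admissible pair $(p,s)$.

\subsection{Coordinate descent in the plane}

Fix $0<p\le1$ and $s\ge2$. Let $\X=\RR^2$ with the Euclidean norm, and let
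$\cD$ be the union of the two coordinate axes. Then $\cK$ is norming with
$C_\cK=\sqrt2$. Define
\[
F(x,y):=\frac{|x-y|^{p+1}}{p+1}+\frac{|x|^s+|y|^s}{s},\qquad
\cE(u):=F\bigl(u+(1,1)\bigr).
\]
The minimizer is $u^*=-(1,1)$, and $\cE(u^*)=0$.

\paragraph{Verification of (A) and (B)}
The first term of $F$ is convex and has a $p$-H\"older gradient. The gradient
of the second term is Lipschitz, hence $p$-H\"older, on bounded sets. The
second term also satisfies (B), by the equivalence of norms on $\RR^2$ and the
standard inequality
$(|a|^{s-2}a-|b|^{s-2}b)(a-b)\ge2^{2-s}|a-b|^s$ for $a,b\in\RR$ and $s\ge2$.
Hence $\cE$ satisfies (A) and (B).

\begin{proposition}
Put $\gamma:=(s-1-p)/p$. Every greedy sequence for this example satisfies
\[
\lambda_m\ge\frac2s\,(1+\gamma m)^{-\frac{sp}{s-1-p}}\quad\text{if }s>p+1,
\qquad
\lambda_m\ge4^{-m}\quad\text{if }s=p+1 .
\]
\end{proposition}

\begin{proof}
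Let $r_m$ be the smaller coordinate of $u_m-u^*$, so that $r_0=1$. Suppose
that $r_m>0$. The next step keeps one coordinate $b\ge r_m$ and replaces the
other by the minimizer $a$ of $F(\cdot,b)$. The derivative of this strictly
convex function is negative at $0$ and positive at $b$. Hence $0<a<b$ and
$(b-a)^p=a^{s-1}$. It follows that $r_{m+1}=a>0$ and
\[
r_m\le b=r_{m+1}\,(1+r_{m+1}^{\gamma}).
\]
If $\gamma=0$, then $s=2$ and $r_m\ge2^{-m}$. If $\gamma>0$, Bernoulli's
inequality $(1+x)^{-\gamma}\ge1-\gamma x$ gives
$r_m^{-\gamma}\ge r_{m+1}^{-\gamma}-\gamma$, and so
$r_m^{-\gamma}\le1+\gamma m$. In both cases the claim follows from
$\lambda_m\ge\frac2s\,r_m^s$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB}
H.~Attouch and J.~Bolte, \emph{On the convergence of the proximal algorithm
for nonsmooth functions involving analytic features}, Math. Program. 116
(2009), 5--16.

\bibitem{BBF}
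M.~Berasategui, P.~M. Bern\'a and A.~Falc\'o, \emph{Dictionary-restricted
first-order descent methods: bounds and convergence rates}, arXiv:2603.12209
(2026).

\bibitem{BF}
P.~M. Bern\'a and A.~Falc\'o, \emph{Universality for non-linear convex
variational problems}, arXiv:2208.12549.

\bibitem{CEL}
E.~Canc\`es, V.~Ehrlacher and T.~Leli\`evre, \emph{Convergence of a greedy
algorithm for high-dimensional convex nonlinear problems}, arXiv:1004.0095.

\bibitem{CP}
C.~W. Combettes and S.~Pokutta, \emph{Blended matching pursuit},
arXiv:1904.12335.

\bibitem{FN}
A.~Falc\'o and A.~Nouy, \emph{Proper generalized decomposition for nonlinear
convex problems in tensor Banach spaces}, Numer. Math. 121 (2012), 503--530.

\bibitem{KNS}
H.~Karimi, J.~Nutini and M.~Schmidt, \emph{Linear convergence of gradient and
proximal-gradient methods under the Polyak--\L ojasiewicz condition},
arXiv:1608.04636.

\bibitem{LKTJ}
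F.~Locatello, R.~Khanna, M.~Tschannen and M.~Jaggi, \emph{A unified
optimization view on generalized matching pursuit and Frank--Wolfe},
arXiv:1702.06457.

\bibitem{NP}
H.~Nguyen and G.~Petrova, \emph{Greedy strategies for convex optimization},
arXiv:1401.1754.

\bibitem{NW}
J.~Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd ed., Springer,
2006.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear
Equations in Several Variables}, Academic Press, 1970.

\bibitem{Park}
J.~Park, \emph{Additive Schwarz methods for convex optimization as gradient
methods}, arXiv:1912.03617.

\bibitem{Wolfe}
P.~Wolfe, \emph{Convergence conditions for ascent methods}, SIAM Rev. 11
(1969), 226--235.

\end{thebibliography}

\end{document}
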